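\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Finite countermodels vs regular invariants: a corrected relative completeness theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit Lisitsa's theorem that finite countermodel search is complete relative to tree automata completion for safety of term-rewriting systems. As stated in arXiv:1107.0349, the theorem is false for two independent reasons. The regular approximation is not required to be closed under rewriting, and the translation uses one predicate for both rewriting and automaton runs. We give a counterexample for each.

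With these two points corrected and a reflexivity axiom added, the theorem has a short proof: interpret a term by the set of contexts that place it in the invariant, and interpret reachability by set inclusion. The proof covers arbitrary rewrite rules and non-deterministic automata. The converse also holds, so for the corrected translation the hypothesis cannot be weakened.
\end{abstract}

\section{Introduction}

Safety of an infinite-state system can be certified by a finite object in at least two ways. One may give an automaton whose language contains the initial states, is preserved by transitions, and avoids the unsafe states. Or one may axiomatize the system in first-order logic and give a finite model in which no unsafe state is reachable.

For term-rewriting systems the first approach is represented by tree automata completion (TAC) \cite{Genet,FGT}. The second, the finite countermodel (FCM) method, comes from the analysis of security protocols \cite{Weid,Sel,GL}. Lisitsa applied it to term rewriting in \cite{Lis}. The main result there, Theorem~1, is meant to show that FCM succeeds whenever TAC does.

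That theorem cannot be proved as printed: Section~\ref{sec:original} refutes it. Its hypothesis is equivalent to safety itself, and no sound computable translation can guarantee a finite countermodel under that hypothesis. Its translation also fails on a system with just three constants. We therefore prove a corrected statement, Theorem~\ref{th:main}. The approximation is assumed to be closed under rewriting, the automata get predicates of their own, and reachability is declared reflexive. The intended comparison with TAC follows for completed automata, when the system is left-linear or the automaton is deterministic (Corollary~\ref{cor:tac}).

The proof rests on one definition. Given the invariant $L$, put
\[
h(t)=\{C \mid C \mbox{ is a context and } C[t]\in L\}.
\]
Since $L$ is regular, $h$ takes finitely many values. Since $L$ is closed under rewriting, a rewrite step can only enlarge $h(t)$. These values, ordered by inclusion, form the countermodel. This structure is the classical Myhill--Nerode quotient with its syntactic order \cite{Kozen,Pin}. With it we need no product of automata, no determinization, no least fixed point and no reasoning about rewrite sequences.

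\section{Preliminaries}

We follow \cite{BN} for rewriting and \cite{TATA} for tree automata.

\subsection{First-order logic}

A model $\cM$ has a non-empty domain $D$ and interprets each function symbol $f$ and predicate symbol $R$ by a function $f^\cM$ and a relation $R^\cM$ on $D$. The value of a ground term $t$ is $t^\cM$. Axioms are read as universally closed. A \emph{countermodel} for $\Phi\to\psi$ is a model of all of $\Phi$ in which $\psi$ is false.

\subsection{Term-rewriting systems and tree automata}

Let $\cF$ be a finite signature containing a constant, and $\cT(\cF)$ its set of ground terms. A \emph{context} $C$ is a ground term with exactly one occurrence of an extra constant $\Box$, and $C[t]$ is the result of replacing $\Box$ by $t$. A \emph{term-rewriting system} $\cR$ is a set of rules $l\to r$, where $l$ is not a variable and contains all variables of $r$. Its steps on ground terms are $C[l\sigma]\Rightarrow_\cR C[r\sigma]$, for contexts $C$ and ground substitutions $\sigma$. A set $L\subseteq\cT(\cF)$ is \emph{$\cR$-closed} if $s\in L$ and $s\Rightarrow_\cR t$ imply $t\in L$.

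A \emph{tree automaton} $\cA=\langle\cF,Q,Q^f,\Delta\rangle$ has a finite set $Q$ of states, regarded as new constants, final states $Q^f\subseteq Q$, and transitions of the forms $f(q_1,\dots,q_n)\to q$ and $q'\to q$. We write
\[
\cL_q=\{t\in\cT(\cF)\mid t\Rightarrow^*_\Delta q\},\qquad
\cL(\cA)=\bigcup_{q\in Q^f}\cL_q .
\]
Languages of the form $\cL(\cA)$ are \emph{regular}, and so are their complements. The automaton is \emph{deterministic} if it has no transitions $q'\to q$ and at most one transition from each $f(q_1,\dots,q_n)$. It is \emph{complete} if it has at least one from each.

The operations of a finite model $\cM$ are the transition table of a complete deterministic automaton with state set $D$. Hence $\{t\mid t^\cM\in E\}$ is regular for every $E\subseteq D$.

\section{Safety via finite countermodels}

\subsection{Basic verification problem}

\begin{problem}\label{prob}
An instance $P$ consists of a term-rewriting system $\cR$ and tree automata $\cA_I=\langle\cF,Q_I,Q_I^f,\Delta_I\rangle$ and $\cA_U=\langle\cF,Q_U,Q_U^f,\Delta_U\rangle$ with disjoint state sets. Write $I=\cL(\cA_I)$ and $U=\cL(\cA_U)$ for the \emph{initial} and \emph{unsafe} terms. Is $P$ \emph{safe}, in the sense that $s\Rightarrow^*_\cR t$ holds for no $s\in I$ and $t\in U$?
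\end{problem}

\begin{definition}
A \emph{regular invariant} for $P$ is a regular $\cR$-closed language $L$ with $I\subseteq L$ and $L\cap U=\emptyset$.
\end{definition}

\subsection{The original translation and statement}\label{sec:original}

As in \cite{Lis}, let $\Phi_\cR$ consist of the following axioms for a binary predicate $R$:
\begin{enumerate}
\item $R(l,r)$ for each rule $l\to r$ of $\cR$ \hfill (rules)
\item $R(x,y)\land R(y,z)\to R(x,z)$ \hfill (transitivity)
\item $R(x_i,y)\to R(f(x_1,\dots,x_i,\dots,x_n),f(x_1,\dots,y,\dots,x_n))$\\
for each $n$-ary $f\in\cF$ and $1\le i\le n$ \hfill (congruence)
\end{enumerate}

\begin{proposition}\label{prop:adequacy}
If a ground term $s$ rewrites to $t$ in one or more steps, then $R(s,t)$ holds in every model of $\Phi_\cR$.
\end{proposition}

\begin{proof}
A rule axiom gives $R(l\sigma,r\sigma)$. Congruence, applied along the path from the hole to the root of $C$, gives $R(C[l\sigma],C[r\sigma])$. Transitivity joins the steps. \qed
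\end{proof}

The translation in \cite{Lis} treats the transitions of both automata as further rewrite rules. It takes $\Phi_P=\Phi_{\cR\cup\Delta_I\cup\Delta_U}$ and
\[
\psi_P=\exists x\exists y\bigvee_{p\in Q_I^f,\ q\in Q_U^f}
\bigl(R(x,p)\land R(x,y)\land R(y,q)\bigr).
\]
(The definition in \cite{Lis} lets $p,q$ range over all states, while its examples use final states. Adding disjuncts only removes countermodels, so our counterexamples apply to both readings.) Theorem~1 of \cite{Lis} asserts that $\Phi_P\to\psi_P$ has a finite countermodel under the hypothesis
\begin{quote}
(H) some regular language contains all terms reachable from $I$ and is disjoint from $U$.
\end{quote}
Every safe instance satisfies (H), as witnessed by the complement of $U$.

\begin{example}[The hypothesis is too weak]\label{ex:weak}
Let $\cF=\{0,s,f\}$, with the rules
\[
f(x,y)\to f(s(x),s(y)),\qquad f(s(x),s(y))\to f(x,y).
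\]
Take the deterministic automata with final states $p$ and $q$ and transitions
\begin{align*}
\Delta_I&=\{0\to p_0,\ f(p_0,p_0)\to p\},\\
\Delta_U&=\{0\to q_0,\ s(q_0)\to q_1,\ s(q_1)\to q_1,\ f(q_0,q_1)\to q\}.
\end{align*}
Then $I=\{f(0,0)\}$ and $U=\{f(0,s^k(0))\mid k\ge1\}$. The reachable terms are the terms $f(s^k(0),s^k(0))$, so the instance is safe and (H) holds.

In a finite model of $\Phi_P$, the terms $s^m(0)$ and $s^n(0)$ have the same value for some $1\le m<n$. Proposition~\ref{prop:adequacy} gives
\[
R\bigl(f(0,0),f(s^m(0),s^m(0))\bigr),\qquad
R\bigl(f(s^m(0),s^n(0)),f(0,s^{n-m}(0))\bigr).
\]
The two middle terms have the same value, so $R(x,y)$ holds for $x=f(0,0)$ and $y=f(0,s^{n-m}(0))$. The same proposition gives $R(x,p)$ and $R(y,q)$. Thus every finite model of $\Phi_P$ satisfies $\psi_P$.
\end{example}

This also locates a gap in the proof in \cite{Lis}. There $R$ is interpreted as the image of reachability in a finite algebra, and such an image need not be transitive.

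No change of translation can save (H). Suppose that from each instance with finite $\cR$ we could compute a sentence that has a finite model under (H) and has none when the instance is unsafe. Searching in parallel for a finite model and for a rewrite sequence from $I$ to $U$ would decide safety. But reachability between two given ground terms is undecidable, already for string rewriting \cite{Post}.

\begin{example}[The translation is too coarse]\label{ex:coarse}
Let $\cF$ consist of constants $a,b,c$, and take
\[
\cR=\{c\to a,\ c\to b\},\qquad \Delta_I=\{a\to p\},\qquad \Delta_U=\{b\to q\},
\]
with $p,q$ final. Then $\{a\}$ is a regular invariant, and is exactly the set of reachable terms. Yet $\Phi_P$ contains $R(c,b)$ and $R(b,q)$, and derives $R(c,p)$ from $R(c,a)$ and $R(a,p)$. So $\Phi_P\vdash\psi_P$, and there is no countermodel of any size.
\end{example}

The trouble here is that $R(x,p)$ holds of the initial terms and also of their $\cR$-ancestors. Hence both the hypothesis and the translation have to change.

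\subsection{The corrected translation and the FCM method}

We keep $\Phi_\cR$ and encode the automata in the usual way, with a unary predicate $S_q$ for each state $q\in Q_I\cup Q_U$. Lisitsa uses this encoding for parameterized tree systems in \cite[Section~5.2]{LisTree}. Let $\Phi'_P$ consist of $\Phi_\cR$, the reflexivity axiom $R(x,x)$, and one clause for each transition in $\Delta_I\cup\Delta_U$:
\begin{align*}
S_{q_1}(x_1)\land\dots\land S_{q_n}(x_n)&\to S_q(f(x_1,\dots,x_n))
 &&\text{for } f(q_1,\dots,q_n)\to q,\\
S_{q'}(x)&\to S_q(x) &&\text{for } q'\to q.
\end{align*}
Put
\[
\psi'_P=\exists x\exists y\bigvee_{p\in Q_I^f,\ q\in Q_U^f}
\bigl(S_p(x)\land R(x,y)\land S_q(y)\bigr).
\]
Reflexivity is there for soundness, since an initial term may itself be unsafe. As an extra axiom it only makes the completeness statement stronger.

For finite $\cR$, the FCM method runs a complete finite model finder to look for a countermodel for $\Phi'_P\to\psi'_P$. Proposition~\ref{prop:converse} below shows that success implies safety.

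\subsection{Relative completeness}

\begin{theorem}\label{th:main}
Let $P$ be an instance of Problem~\ref{prob}. If $P$ has a regular invariant, then $\Phi'_P\to\psi'_P$ has a finite countermodel.
\end{theorem}

\begin{proof}
Let $L$ be the invariant. For a ground term $t$, let $h(t)$ be the set of contexts $C$ with $C[t]\in L$. Define $\cM$ by
\begin{gather*}
D=h(\cT(\cF)),\qquad
f^\cM(h(t_1),\dots,h(t_n))=h(f(t_1,\dots,t_n)),\\
R^\cM={\subseteq},\qquad S_q^\cM=h(\cL_q).
\end{gather*}

\emph{Step 1: $\cM$ is a finite model of $\Phi_\cR$ and reflexivity.}
Whether an automaton for $L$ accepts $C[t]$ depends on $t$ only through the set of states that $t$ can reach. So $D$ is finite. For any context $E$ we have $C\in h(E[t])$ iff $C[E]\in h(t)$, and therefore
\begin{equation}\label{eq:mono}
h(s)\subseteq h(t)\quad\text{implies}\quad h(E[s])\subseteq h(E[t]).
\end{equation}
Applied in both directions, one argument at a time, (\ref{eq:mono}) shows that $f^\cM$ is well defined. Thus $t^\cM=h(t)$, and (\ref{eq:mono}) gives the congruence axioms. Inclusion is reflexive and transitive. Every assignment in $D$ has the form $x\mapsto h(x\sigma)$ for a ground substitution $\sigma$. So the axiom $R(l,r)$ says that $h(l\sigma)\subseteq h(r\sigma)$ for all $\sigma$, which holds because $L$ is $\cR$-closed.

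\emph{Step 2: the transition clauses hold and $\psi'_P$ fails.}
A transition $f(q_1,\dots,q_n)\to q$ gives $f(\cL_{q_1},\dots,\cL_{q_n})\subseteq\cL_q$, and a transition $q'\to q$ gives $\cL_{q'}\subseteq\cL_q$. Applying $h$ yields their clauses. Finally, $t\in L$ iff $\Box\in h(t)$, so
\begin{equation}\label{eq:up}
s\in L\ \text{ and }\ \cM\models R(s,t)\quad\text{imply}\quad t\in L.
\end{equation}
Witnesses for $\psi'_P$ would be $h(s)$ and $h(t)$ with $s\in I\subseteq L$, $t\in U$ and $\cM\models R(s,t)$. By (\ref{eq:up}), $t$ would lie in $L\cap U=\emptyset$. \qed
\end{proof}

Now consider TAC. Completion extends $\cA_I$ until it obtains an automaton $\cA^*$ that is \emph{compatible} with $\cR$. This means that $l\tau\Rightarrow^*_{\cA^*}q$ implies $r\tau\Rightarrow^*_{\cA^*}q$, for every rule $l\to r$, state $q$ and substitution $\tau$ of states for variables. Safety is reported if $\cL(\cA^*)\cap U=\emptyset$. The side condition in the next corollary is a standard one under which this report is sound.

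\begin{corollary}\label{cor:tac}
Let $\cA^*$ be compatible with $\cR$, with $I\subseteq\cL(\cA^*)$ and $\cL(\cA^*)\cap U=\emptyset$. If $\cR$ is left-linear or $\cA^*$ is deterministic, then $\Phi'_P\to\psi'_P$ has a finite countermodel.
\end{corollary}

\begin{proof}
We recall why $\cL(\cA^*)$ is $\cR$-closed (cf.\ \cite{Genet}). Take an accepting run on $C[l\sigma]$, with state $q$ at the hole. Under either assumption, the run gives a single state $x\tau$ to all positions of a variable $x$ in $l$. Then $l\tau\Rightarrow^*_{\cA^*}q$, and so $r\sigma\Rightarrow^*_{\cA^*}r\tau\Rightarrow^*_{\cA^*}q$. Hence $C[r\sigma]$ is accepted, and Theorem~\ref{th:main} applies. \qed
\end{proof}

Theorem~\ref{th:main} applies equally to any other variant of completion whose output language is $\cR$-closed. Its hypothesis is also necessary.

\begin{proposition}\label{prop:converse}
If $\Phi'_P\to\psi'_P$ has a countermodel with $n$ elements, then $P$ has a regular invariant recognized by a complete deterministic automaton with $n$ states. In particular, $P$ is safe.
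\end{proposition}

\begin{proof}
Let $\cM$ be the countermodel. By induction on runs, $t\in\cL_q$ implies $\cM\models S_q(t)$. Put
\[
L=\Bigl\{t\in\cT(\cF)\Bigm| \cM\models\exists x\bigvee_{p\in Q_I^f}\bigl(S_p(x)\land R(x,t)\bigr)\Bigr\}.
\]
Membership depends only on $t^\cM$, which gives the automaton. Reflexivity gives $I\subseteq L$. Proposition~\ref{prop:adequacy} and transitivity make $L$ $\cR$-closed. The failure of $\psi'_P$ gives $L\cap U=\emptyset$. \qed
\end{proof}

\begin{note}
If a complete deterministic automaton recognizes the invariant, then $h(t)$ is determined by the state of $t$. So the least size of a finite countermodel for $\Phi'_P\to\psi'_P$ equals the least number of states of a complete deterministic automaton recognizing a regular invariant for $P$.
\end{note}

\subsection{Variations}

Step~1 and property (\ref{eq:up}) used only that $L$ is regular and $\cR$-closed. For any such $L$, write $\cM_L$ for the resulting model, without the predicates $S_q$. It also handles two translations that stay closer to \cite{Lis}.

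\subsubsection{States as constants.}
One can keep the original axioms and merely separate the three uses of $R$. Let $\Phi''_P$ consist of $\Phi_\cR$, the axiom $R(x,x)$, and the sets $\Phi_{\Delta_I}$ and $\Phi_{\Delta_U}$ written with new predicates $R_I$ and $R_U$. Let $\psi''_P$ be $\psi_P$ with the disjuncts $R_I(x,p)\land R(x,y)\land R_U(y,q)$.

\begin{proposition}
Suppose that $\cA_I$ and $\cA_U$ are deterministic, as in \cite{Lis}, and that states with empty language have been deleted. Then $\Phi''_P\to\psi''_P$ has a finite countermodel iff $P$ has a regular invariant.
\end{proposition}

\begin{proof}
Let $L$ be a regular invariant. Adding a sink state turns $\cA_I$ and $\cA_U$ into finite $\cF$-algebras $D_I$ and $D_U$. Take the subalgebra of $D_I\times\cM_L\times D_U$ consisting of the values of terms in $\cT(\cF)$. Interpret each state $q$ as the value of some $t_q\in\cL_q$. Interpret $R_I$ as equality of first components, $R$ as inclusion of second components, and $R_U$ as equality of third components.

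The axiom for a transition $f(q_1,\dots,q_n)\to q$ holds because $f(t_{q_1},\dots,t_{q_n})$ and $t_q$ both reach $q$. The other axioms are inherited from the components. Witnesses for $\psi''_P$ would be values of terms $s\in I$ and $t\in U$ with $\cM_L\models R(s,t)$, contrary to (\ref{eq:up}).

For the converse, repeat the proof of Proposition~\ref{prop:converse} with $R_I(\cdot,p)$ and $R_U(\cdot,q)$ in place of $S_p$ and $S_q$, using Proposition~\ref{prop:adequacy} for the runs. \qed
\end{proof}

\subsubsection{The original formula.}
We can also say exactly when the formula of \cite{Lis}, read with final states, has a finite reflexive countermodel. Put $\cG=\cF\cup Q_I\cup Q_U$ and $\cS=\cR\cup\Delta_I\cup\Delta_U$.

\begin{proposition}
$\Phi_P\to\psi_P$ has a finite countermodel with $R$ reflexive iff $\cT(\cG)=K_I\cup K_U$ for regular $\cS$-closed languages $K_I,K_U$ with $K_I\cap Q_I^f=K_U\cap Q_U^f=\emptyset$.
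\end{proposition}

\begin{proof}
Given the languages, form $\cM_{K_I}\times\cM_{K_U}$ over $\cG$ and restrict it to the values of ground terms. Reflexivity and $\Phi_P=\Phi_\cS$ hold componentwise. If $\psi_P$ held, transitivity would give a term $t$ with $R(t,p)$ and $R(t,q)$ for some $p\in Q_I^f$ and $q\in Q_U^f$. By (\ref{eq:up}), $t$ would lie in neither $K_I$ nor $K_U$.

Given the countermodel, for $j\in\{I,U\}$ let $K_j$ consist of the $t\in\cT(\cG)$ such that $R(t,q)$ fails for all $q\in Q_j^f$. Membership depends only on the value of $t$, so $K_j$ is regular. It is $\cS$-closed by Proposition~\ref{prop:adequacy} and transitivity, and it avoids $Q_j^f$ by reflexivity. A term $t$ outside both sets would witness $\psi_P$ with $x=y=t$. \qed
\end{proof}

\section{Examples}

\subsection{Parity}

The introductory example of \cite{Lis} has the rule $f(x)\to f(s(s(x)))$, with $I=\{f(a)\}$ and $U=\{f(s(a))\}$. Let $L$ be the set of terms with an even number of occurrences of $s$. Then $h(t)$ consists of the contexts in which this number has the same parity as in $t$. The model has two incomparable elements, which $s$ exchanges and $f$ fixes. This recovers the abstraction $s(s(x))=x$ discussed there.

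\subsection{Branching}

In Example~\ref{ex:coarse}, take $L=\{a\}$. The only context is $\Box$, so $h(a)=\{\Box\}$ and $h(b)=h(c)=\emptyset$. Both rules respect inclusion, while $h(a)\not\subseteq h(b)$. The corrected translation thus has a two-element countermodel. In it $R(b,a)$ holds although $b$ does not rewrite to $a$: the model does not have to track which terms are actually reachable.

\section{Related work}

The problem, the axioms $\Phi_\cR$, Proposition~\ref{prop:adequacy} and the idea of turning an approximating automaton into a countermodel come from \cite{Lis}. A conference version appeared as \cite{LisRTA}. Our counterexamples concern the arXiv text, and we have not compared it with that version.

The proof in \cite{Lis} uses the product of three deterministic automata with sink states, and maps the reachability relation into it. The companion paper \cite{LisTree} treats parameterized tree systems. It builds its models from a deterministic automaton and interprets the predicates as least solutions of the axioms. It then asserts that every element reachable in the model is the value of a reachable term. Example~\ref{ex:weak} shows that minimality alone does not give this. An argument along those lines needs closure of the invariant and an induction over the generated relation. In Theorem~\ref{th:main} the relation is given outright, so transitivity is automatic and safety is read off from the empty context.

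The closest result to Step~1 is due to Felgenhauer and Thiemann \cite{FT}. They characterize closure under rewriting of the language of a deterministic automaton by the existence of a suitable relation on its states. Endrullis and Zantema \cite[Remark~28]{EZ} describe this relation as a monotone quasi-order, and use SAT solvers to search for closed languages. The existence of a finite ordered model for a closed regular language is essentially contained in these works, and we do not claim it as new. Working with sets of contexts avoids both determinizing the automaton and constructing a relation on its states.

The quotient by $h$ is the Myhill--Nerode construction for trees \cite{Kozen,TATA}, and inclusion of context sets is the tree form of the syntactic order \cite{Pin}. Reading a finite model as a tree automaton, as in Proposition~\ref{prop:converse}, is also standard, and is used to infer regular invariants of Horn clauses in \cite{KMF}. Our contribution is the refutation of the original statement and the use of the syntactic order to prove its corrected form directly.

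\end{document}
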